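\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\begin{document}

\begin{center}
{\large \textbf{NONUNIQUENESS RESULTS FOR VERIFICATION OF CONVEX BODIES BY HIGHER DIMENSIONAL X-RAYS}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} We consider the problem of whether a given convex body in $\mathbb{R}^{d}$ can be distinguished from all other convex bodies by finitely many $m$-dimensional X-rays, chosen to suit this body. This is known to be possible for polytopes, and for all convex bodies if $m=1$. We prove that it is impossible for most smooth convex bodies whenever $2\leq m\leq d-1$: for each finite family of such X-rays, a continuum of other smooth convex bodies produces the same data. The proof constructs measures orthogonal to sums of ridge functions.

\bigskip

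\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

Since Hammer \cite{Ham} posed his X-ray problem more than 60 years ago, the recovery of a convex body from the sizes of its parallel sections has been a central theme of geometric tomography. Let $K\subset \mathbb{R}^{d}$ be a convex body, that is, a compact convex set with interior points. Let $S$ be a linear subspace of dimension $m$, $1\leq m\leq d-1$. The \textit{$m$-dimensional X-ray} of $K$ parallel to $S$ is the function
\begin{equation*}
X_{S}K(\mathbf{y})=\mathrm{vol}_{m}\left( K\cap (\mathbf{y}+S)\right) ,\quad \mathbf{y}\in S^{\perp }.\tag{1.1}
\end{equation*}
In $\mathbb{R}^{3}$, for instance, a two-dimensional X-ray lists the areas of all slices parallel to a plane. One may try to identify convex bodies by subspaces fixed in advance, or by subspaces selected successively from the data already received. The weakest requirement is \textit{verification}. Here $K$ is known, and one looks for subspaces $S_{1},...,S_{k}$, depending on $K$ in any way, such that no other convex body has the same X-rays parallel to them. An account of these problems is given in Gardner's monograph \cite[Chapters 1 and 2]{G}.

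For $m=1$ finitely many X-rays suffice. Giering \cite{Gi} showed that three X-rays verify any planar convex body. Gardner and McMullen \cite{GM} found four directions whose X-rays distinguish any two planar convex bodies, and by slicing, their result extends to $\mathbb{R}^{d}$. Vol\v{c}i\v{c} and Zamfirescu \cite{VZ} proved that two X-rays are enough for most planar convex bodies.

For $m\geq 2$ there are positive results for special bodies. Gardner and Gritzmann \cite{GG} proved that every convex polytope in $\mathbb{R}^{d}$ can be verified by $\lfloor d/(d-m)\rfloor +1$ X-rays of dimension $m$. Fishburn, Lagarias, Reeds and Shepp \cite{FLRS} showed that so-called additive sets, among them balls, are verified by the X-rays parallel to the coordinate hyperplanes. These results leave open whether Giering's theorem has an analogue for arbitrary convex bodies and $m\geq 2$, with the Gardner--Gritzmann bound or with any finite number of X-rays. To our knowledge, this has not been decided even in $\mathbb{R}^{3}$.

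The aim of this paper is to solve the verification problem for all $d$ and $m$. We show that if finitely many X-rays of dimensions at least two verify $K$, then every smooth, positively curved part of the boundary of $K$ satisfies an algebraic differential equation (see Theorem 2.6). It follows that most smooth convex bodies, in the sense of Baire category, are verified by no finite family of such X-rays (see Theorem 2.7). Thus all convex bodies can be verified precisely when $m=1$, and the same holds for subspaces chosen in advance or successively (see Corollary 2.8).

Our starting point is the method by which Ismailov and Savas \cite{IS} studied neural networks with limited weights. They use the facts that a measure has zero projections exactly when it is orthogonal to sums of ridge functions, and that closed paths carry such measures. In our problem the orthogonal measure must be the difference of the volume measures of two convex bodies, one of which is prescribed. We obtain it by moving mass between the boundary and the surrounding space without changing its projections. Two further ideas are borrowed. The count of Taylor coefficients in Lemma 2.2 goes back to Hilbert's discussion of his 13th problem \cite{Hi}. The plan of treating a linearized problem by differential operators and then iterating with smoothing is due to Nash \cite{N}, Moser \cite{Mo} and Gromov \cite[Section 2.3]{Gr}. We carry out the iteration in full.

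\bigskip

\begin{center}
{\large \textbf{2. Nonuniqueness results}}
\end{center}

In this section we first construct orthogonal measures near a smooth hypersurface, and then apply them to convex bodies.

Let $d\geq 3$ and let $S_{1},...,S_{k}$ be proper linear subspaces of $\mathbb{R}^{d}$, each of dimension at least $2$. Denote by $\pi _{i}$ the orthogonal projection onto $S_{i}^{\perp }$ and put
\begin{equation*}
\mathcal{R}=\left\{ \sum_{i=1}^{k}g_{i}\circ \pi _{i}:~g_{i}\text{ is a polynomial on }S_{i}^{\perp }\right\} .
\end{equation*}
The $i$-th summand is an arbitrary polynomial that is constant along $S_{i}$. If $S_{i}$ is a hyperplane, it is a ridge function in the usual sense. The space $\mathcal{R}$ is invariant under translation and differentiation, and it contains the homogeneous components of its elements.

By Fubini's theorem, $X_{S_{i}}K$ is the density of the image under $\pi _{i}$ of Lebesgue measure on $K$. By the Weierstrass theorem, a compactly supported signed measure is orthogonal to $\mathcal{R}$ if and only if its images under all the $\pi _{i}$ vanish (cf. \cite[Section 2]{IS}). Note also that X-rays of convex bodies which agree almost everywhere agree everywhere. Indeed, the function (1.1) is upper semicontinuous and, by Brunn's theorem, its $m$-th root is concave on the projection of $K$. Hence it is positive and continuous inside this projection, and its boundary values are limits along segments from the inside. We have obtained the following lemma.

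\bigskip

\textbf{Lemma 2.1.} \textit{Convex bodies $K$ and $L$ have the same X-rays parallel to $S_{1},...,S_{k}$ if and only if $\int_{K}h=\int_{L}h$ for all $h\in \mathcal{R}$.}

\bigskip

We write points of $\mathbb{R}^{d}$ as $\mathbf{p}=(\mathbf{x},z)$, where $\mathbf{x}\in \mathbb{R}^{d-1}$. ``Smooth'' always means $C^{\infty }$. The trace of a function $h$ on the graph of $\varphi $ is denoted by
\begin{equation*}
h^{\varphi }(\mathbf{x})=h(\mathbf{x},\varphi (\mathbf{x})).
\end{equation*}
Let $J_{s}$ be the space of polynomials on $\mathbb{R}^{d-1}$ of degree at most $s$ without constant term. For smooth $\varphi $, let $j_{s}\varphi (\mathbf{x})\in J_{s}$ be the Taylor polynomial of degree $s$ of $\mathbf{y}\mapsto \varphi (\mathbf{x}+\mathbf{y})-\varphi (\mathbf{x})$ at the origin. We say that $\varphi $ \textit{satisfies an algebraic differential equation} in an open set $U$ if, for some $s$, a nonzero polynomial on $J_{s}$ vanishes at $j_{s}\varphi (\mathbf{x})$ for all $\mathbf{x}\in U$.

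Until the end of the proof of Theorem 2.6 we take $s=k(d-1)$ and write $J=J_{s}$, $j=j_{s}$. The next lemma says that on a general hypersurface the trace of $h\in \mathcal{R}$ determines the trace of $\partial _{z}h$.

\bigskip

\textbf{Lemma 2.2.} \textit{There are polynomials $\Delta \not\equiv 0$, $b_{\alpha }$ and $c_{\alpha }$, $|\alpha |\leq s$, on $J$ such that for every smooth $\varphi $ and every $h\in \mathcal{R}$}
\begin{equation*}
\Delta (j\varphi )\,(\partial _{z}h)^{\varphi }=\sum_{|\alpha |\leq s}b_{\alpha }(j\varphi )\,\partial ^{\alpha }(h^{\varphi }),\tag{2.1}
\end{equation*}
\begin{equation*}
\sum_{|\alpha |\leq s}c_{\alpha }(j\varphi )\,\partial ^{\alpha }(h^{\varphi })=0.\tag{2.2}
\end{equation*}
\textit{Moreover, if $\Delta (q)\neq 0$, then some $c_{\alpha }(q)\neq 0$ and no $S_{i}$ lies in the hyperplane $z=\nabla q(\mathbf{0})\cdot \mathbf{x}$.}

\begin{proof}
Let $\mathcal{R}_{s}$ consist of the elements of $\mathcal{R}$ of degree at most $s$, and put $n_{0}=\binom{s+d-2}{d-2}\geq 2$. Since $\dim S_{i}^{\perp }\leq d-2$, we have
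\begin{equation*}
\dim \mathcal{R}_{s}\leq kn_{0}<(k+1)n_{0}-1=\binom{s+d-1}{d-1}-1=\dim J.\tag{2.3}
\end{equation*}
For $q\in J$ consider the following linear functionals on $\mathcal{R}_{s}$:
\begin{equation*}
\ell (h)=\partial _{z}h(\mathbf{0}),\qquad \ell _{\alpha ,q}(h)=\partial ^{\alpha }(h^{q})(\mathbf{0}),\quad |\alpha |\leq s.
\end{equation*}
In a fixed basis they are rows whose entries are polynomials in $q$.

Suppose that $\ell $ is not in the span of the $\ell _{\alpha ,q}$. Then some $h\in \mathcal{R}_{s}$ satisfies $h(\mathbf{x},q(\mathbf{x}))=O(|\mathbf{x}|^{s+1})$ and belongs to the set
\begin{equation*}
H=\{h\in \mathcal{R}_{s}:~h(\mathbf{0})=0,~\partial _{z}h(\mathbf{0})\neq 0\}.
\end{equation*}
Hence $q=jw_{h}(\mathbf{0})$, where $z=w_{h}(\mathbf{x})$ is the implicit function defined near the origin by $h=0$. The map $h\mapsto jw_{h}(\mathbf{0})$ is smooth on $H$, so by (2.3) its image has measure zero in $J$. Therefore $\ell $ lies in the span of the $\ell _{\alpha ,q}$ for almost all $q$.

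The rank of a polynomial matrix over the field of rational functions equals its rank at almost every point. Thus $\ell $ is a combination of the $\ell _{\alpha ,q}$ over this field. By (2.3), the rows $\ell _{\alpha ,q}$ are also linearly dependent over it. Clearing denominators, we get polynomial identities
\begin{equation*}
\Delta (q)\ell =\sum_{\alpha }b_{\alpha }(q)\ell _{\alpha ,q},\qquad \sum_{\alpha }c_{\alpha }(q)\ell _{\alpha ,q}=0,\tag{2.4}
\end{equation*}
with $\Delta \not\equiv 0$ and $c_{\alpha _{0}}\not\equiv 0$ for some $\alpha _{0}$. Choose nonzero vectors $(\mathbf{y}^{i},z_{i})\in S_{i}$. Multiplying $\Delta $ and all $b_{\alpha }$ by the nonzero polynomial $c_{\alpha _{0}}(q)\prod_{i}(z_{i}-\nabla q(\mathbf{0})\cdot \mathbf{y}^{i})$, we secure the last assertion of the lemma.

Finally, fix $\varphi $, $\mathbf{x}$ and $h\in \mathcal{R}$. Let $q=j\varphi (\mathbf{x})$ and let $\tilde{h}\in \mathcal{R}_{s}$ be the Taylor polynomial of degree $s$ of $\mathbf{p}\mapsto h((\mathbf{x},\varphi (\mathbf{x}))+\mathbf{p})$. Then $h^{\varphi }(\mathbf{x}+\mathbf{y})=\tilde{h}^{q}(\mathbf{y})+O(|\mathbf{y}|^{s+1})$. Applying (2.4) to $\tilde{h}$ gives (2.1) and (2.2) at $\mathbf{x}$.
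\end{proof}

\bigskip

Let now $\varphi _{0}$ be smooth in a neighborhood $U$ of a point $\mathbf{x}^{0}$, and let $\Delta (j\varphi _{0}(\mathbf{x}^{0}))\neq 0$. We want to move the graph of $\varphi _{0}$ so that the signed volume measure of the layer between the old and the new graph is orthogonal to $\mathcal{R}$. We begin with some normalizations.

Translations and shears $(\mathbf{x},z)\mapsto (\mathbf{x},z-\mathbf{a}\cdot \mathbf{x})$ preserve volume and the operator $\partial _{z}$. They carry $\mathcal{R}$ to the corresponding space for the transformed subspaces, and the conclusions of Lemma 2.2 persist, with the polynomials translated in $J$. So we may assume that $\mathbf{x}^{0}=\mathbf{0}$, $\varphi _{0}(\mathbf{0})=0$ and $\nabla \varphi _{0}(\mathbf{0})=\mathbf{0}$. By Lemma 2.2 there are vectors
\begin{equation*}
\mathbf{v}^{i}=(\mathbf{e}^{i},1)\in S_{i},\quad i=1,...,k.
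\end{equation*}
Put $\gamma =1+\max_{i}|\mathbf{e}^{i}|$. Take a small ball $B=\{|\mathbf{x}|\leq \rho \}$ such that $2B\subset U$ and $\Delta (j\varphi _{0})\neq 0$ on $B$. Multiply $\varphi _{0}$ by a smooth cutoff function which equals $1$ near $B$, is supported in $2B$ and has gradient $O(1/\rho )$. If $\rho $ is small enough, we then have $\varphi _{0}\in C_{c}^{\infty }(\mathbb{R}^{d-1})$ and $|\nabla \varphi _{0}|\leq 1/(4\gamma )$.

For $\lambda \geq 1$ and $n=0,1,...$ we use the norms
\begin{equation*}
\Vert g\Vert _{n,\lambda }=\max_{|\alpha |\leq n}\lambda ^{-|\alpha |}\sup |\partial ^{\alpha }g|,\qquad \Vert g\Vert _{n}=\Vert g\Vert _{n,1}.
\end{equation*}
Fix $\delta >0$ so small that $\Vert \varphi -\varphi _{0}\Vert _{s}\leq \delta $ implies
\begin{equation*}
|\nabla \varphi |\leq \frac{1}{2\gamma }\text{ on }\mathbb{R}^{d-1},\qquad |\Delta (j\varphi )|\geq \delta \text{ on }B.\tag{2.5}
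\end{equation*}

The operator $D=\sum c_{\alpha }(j\varphi _{0})\partial ^{\alpha }$ has a nonzero coefficient at the origin. Hence its formal adjoint $D^{\ast }$ is not the zero operator on the ball $|\mathbf{x}|<\rho /4$. Fix a smooth $w_{0}$ with compact support in this ball such that $f_{0}=D^{\ast }w_{0}\not\equiv 0$. By (2.2),
\begin{equation*}
\int f_{0}h^{\varphi _{0}}\,d\mathbf{x}=0\quad \text{for all }h\in \mathcal{R}.\tag{2.6}
\end{equation*}
Thus the graph of $\varphi _{0}$ carries a nonzero measure orthogonal to $\mathcal{R}$, and $\varphi _{0}+\varepsilon f_{0}$ solves our problem up to an error of order $\varepsilon ^{2}$.

To remove the error we need smoothing operators, in $\mathbb{R}^{d-1}$ and in $\mathbb{R}^{d}$. Let $\chi $ be a real Schwartz function with integral $1$ whose other moments all vanish. Let $\omega $ be a smooth function supported in the unit ball and equal to $1$ near the origin. Put
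\begin{equation*}
T_{\lambda }g(\mathbf{p})=\int g(\mathbf{p}-\mathbf{y}/\lambda )\,\chi (\mathbf{y})\,\omega (\mathbf{y}/\sqrt{\lambda })\,d\mathbf{y},\quad \lambda \geq 1.
\end{equation*}
The support of $T_{\lambda }g$ lies within distance $\lambda ^{-1/2}$ of that of $g$. The kernels $\chi (\mathbf{y})\omega (\mathbf{y}/\sqrt{\lambda })$ are bounded in the Schwartz space, and their moments differ from those of $\chi $ by $O(\lambda ^{-n})$ for every $n$. Differentiation of the kernel and Taylor's formula therefore give constants $\kappa _{n}$ such that
\begin{equation*}
\Vert T_{\lambda }g\Vert _{n,\lambda }\leq \kappa _{n}\Vert g\Vert _{0},\qquad \Vert g-T_{\lambda }g\Vert _{0}\leq \kappa _{n}\lambda ^{-n}\Vert g\Vert _{n}.\tag{2.7}
\end{equation*}

We call $\varphi \in C_{c}^{\infty }(\mathbb{R}^{d-1})$ \textit{$\lambda $-regular} if
\begin{equation*}
\Vert \varphi -\varphi _{0}\Vert _{s}\leq \delta \quad \text{and}\quad \Vert \varphi -\varphi _{0}\Vert _{s+n}\leq \left( \Vert f_{0}\Vert _{s+n}+\kappa _{s+n}\right) \lambda ^{n},\quad n=1,2,...
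\end{equation*}
The $\lambda $-regular functions form a convex set, which grows with $\lambda $. Below, $C$ and $C_{n}$ denote constants that may depend on the objects fixed so far, but not on $\lambda $, on the regular function $\varphi $, or on the functions being estimated.

The next two lemmas move mass from a graph into space and back, without changing its projections. The first one uses closed paths.

\bigskip

\textbf{Lemma 2.3.} \textit{Let $\varphi $ be $\lambda $-regular.}

\textit{1) For each $f\in C_{c}^{\infty }(\mathbb{R}^{d-1})$ there is a function $E=E_{\varphi ,\lambda }(f)\in C_{c}^{\infty }(\mathbb{R}^{d})$ such that for all $h\in \mathcal{R}$ and all $n$}
\begin{equation*}
\int Eh\,d\mathbf{p}=\int fh^{\varphi }\,d\mathbf{x},\qquad \Vert E\Vert _{n,\lambda }\leq C_{n}\lambda \Vert f\Vert _{n,\lambda }.
\end{equation*}
\textit{Its support lies within distance $C/\lambda $ of the graph of $\varphi $ over the support of $f$.}

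\textit{2) If $\varphi +u$ is also $\lambda $-regular, there is a function $Q=Q_{\varphi ,\lambda }(u)\in C_{c}^{\infty }(\mathbb{R}^{d})$ such that for all $h\in \mathcal{R}$ and all $n$}
\begin{equation*}
\int \!\!\int_{\varphi }^{\varphi +u}h\,dz\,d\mathbf{x}=\int uh^{\varphi }\,d\mathbf{x}+\int Qh\,d\mathbf{p},\qquad \Vert Q\Vert _{n,\lambda }\leq C_{n}\lambda ^{2}\Vert u\Vert _{n+1,\lambda }^{2}.
\end{equation*}
\textit{Its support lies within distance $C/\lambda +\Vert u\Vert _{0}$ of the graph of $\varphi $ over the support of $u$.}

\begin{proof}
1) For $I\subset \{1,...,k\}$ put $\mathbf{v}^{I}=\sum_{i\in I}\mathbf{v}^{i}=(\mathbf{e}^{I},|I|)$. The alternating sum of point masses at the vertices $\mathbf{p}+t\mathbf{v}^{I}$ of a parallelepiped is the standard example of a measure on a closed path. It has zero image under every $\pi _{i}$, because $\pi _{i}\mathbf{v}^{i}=\mathbf{0}$. That is,
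\begin{equation*}
h(\mathbf{p})=\sum_{I\neq \emptyset }(-1)^{|I|+1}h(\mathbf{p}+t\mathbf{v}^{I}),\quad h\in \mathcal{R},~t\in \mathbb{R}.\tag{2.8}
\end{equation*}

For $I\neq \emptyset $ define $\Psi _{I}(\mathbf{x},t)=(\mathbf{x},\varphi (\mathbf{x}))+t\mathbf{v}^{I}$. By (2.5), its Jacobian $d_{I}(\mathbf{x})=|I|-\mathbf{e}^{I}\cdot \nabla \varphi (\mathbf{x})$ is at least $1/2$. The equation $\Psi _{I}(\mathbf{x},t)=(\mathbf{y},z)$ reduces to $\varphi (\mathbf{y}-t\mathbf{e}^{I})+t|I|=z$, whose left side has derivative at least $1/2$ in $t$. Hence $\Psi _{I}$ is a diffeomorphism of $\mathbb{R}^{d}$. Fix $\theta \in C_{c}^{\infty }(0,1)$ with integral $1$ and put
\begin{equation*}
E=\sum_{I\neq \emptyset }(-1)^{|I|+1}\left( \frac{\lambda \theta (\lambda t)f(\mathbf{x})}{d_{I}(\mathbf{x})}\right) \circ \Psi _{I}^{-1}.
\end{equation*}
A change of variables and (2.8) give the required identity, and the statement on the support is clear. By $\lambda $-regularity, the derivatives of each positive order of the rescaled map $\lambda \Psi _{I}(\cdot /\lambda )$ are bounded uniformly in $\lambda $ and $\varphi $. Since its Jacobian is at least $1/2$, the same is true of its inverse. The chain rule now gives the estimate.

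2) By Taylor's formula,
\begin{equation*}
\int_{\varphi }^{\varphi +u}h\,dz=uh^{\varphi }+\int_{0}^{1}(1-\tau )\,u^{2}\,(\partial _{z}h)^{\varphi +\tau u}\,d\tau .
\end{equation*}
The functions $\varphi +\tau u$ are $\lambda $-regular and $\partial _{z}h\in \mathcal{R}$. By part 1) and integration by parts, the function
\begin{equation*}
Q=-\partial _{z}\int_{0}^{1}(1-\tau )E_{\varphi +\tau u,\lambda }(u^{2})\,d\tau
\end{equation*}
has all the stated properties.
\end{proof}

\bigskip

To control supports in the opposite direction, we use the sets
\begin{equation*}
V(\varphi ,t)=\{(\mathbf{x},z):~|\mathbf{x}|+2\gamma |z-\varphi (\mathbf{x})|\leq t\}.
\end{equation*}
Put $r=ks$.

\bigskip

\textbf{Lemma 2.4.} \textit{Let $\varphi $ be $\lambda $-regular, let $0<t<\rho $, and let $G$ be a smooth function supported in $V(\varphi ,t)$. Then there is a smooth function $f$ supported in $\{|\mathbf{x}|\leq t\}$ such that for all $h\in \mathcal{R}$ and all $n$}
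\begin{equation*}
\int fh^{\varphi }\,d\mathbf{x}=\int Gh\,d\mathbf{p},\qquad \Vert f\Vert _{n,\lambda }\leq C_{n}\lambda ^{r}\Vert G\Vert _{n+r,\lambda }.
\end{equation*}

\begin{proof}
Put $G_{0}^{\pm }=G$ and
\begin{equation*}
G_{i}^{\pm }(\mathbf{p})=\pm \int_{0}^{\infty }G_{i-1}^{\pm }(\mathbf{p}\pm \tau \mathbf{v}^{i})\,d\tau ,\quad i=1,...,k.
\end{equation*}
These functions vanish when $\pm z$ is large, are smooth on $\mathbb{R}^{d}$, and satisfy $\partial _{\mathbf{v}^{i}}G_{i}^{\pm }=-G_{i-1}^{\pm }$.

Let $\Omega ^{\pm }=\{\pm (z-\varphi (\mathbf{x}))\geq 0\}$ and $\mathbf{p}\in \Omega ^{\pm }$. Along the ray $\mathbf{p}\pm \tau \mathbf{v}^{i}$ the quantity $\pm (z-\varphi (\mathbf{x}))$ grows with speed at least $1/2$, while $|\mathbf{x}|$ changes with speed at most $\gamma $. So the ray stays in $\Omega ^{\pm }$, and $|\mathbf{x}|+2\gamma |z-\varphi (\mathbf{x})|$ is nondecreasing on it and exceeds $\rho $ for $\tau >\rho $. By induction on $i$, the function $G_{i}^{\pm }$ and its derivatives vanish on $\Omega ^{\pm }\setminus V(\varphi ,t)$, and $|\partial ^{\alpha }G_{i}^{\pm }|\leq \rho ^{i}\sup |\partial ^{\alpha }G|$ on $\Omega ^{\pm }$. Consequently the functions
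\begin{equation*}
g_{i}=(1-\mathbf{e}^{i}\cdot \nabla \varphi )\,(G_{i}^{+}-G_{i}^{-})^{\varphi }
\end{equation*}
are supported in $\{|\mathbf{x}|\leq t\}$ and satisfy $\Vert g_{i}\Vert _{n,\lambda }\leq C_{n}\Vert G\Vert _{n,\lambda }$.

For $h\in \mathcal{R}$ put $h_{0}=h$ and $h_{i}=\partial _{\mathbf{v}^{i}}h_{i-1}$. All $h_{i}$ belong to $\mathcal{R}$, and $h_{k}=0$. The divergence theorem gives
\begin{equation*}
\int_{\Omega ^{\pm }}G_{i-1}^{\pm }h_{i-1}\,d\mathbf{p}=\pm \int (1-\mathbf{e}^{i}\cdot \nabla \varphi )(G_{i}^{\pm }h_{i-1})^{\varphi }\,d\mathbf{x}+\int_{\Omega ^{\pm }}G_{i}^{\pm }h_{i}\,d\mathbf{p}.
\end{equation*}
Summing over $i$ and over both signs, we obtain
\begin{equation*}
\int Gh\,d\mathbf{p}=\sum_{i=1}^{k}\int g_{i}\,h_{i-1}^{\varphi }\,d\mathbf{x}.\tag{2.9}
\end{equation*}
By the chain rule and (2.1), we have $h_{i}^{\varphi }=P_{i}(h_{i-1}^{\varphi })$ on $B$, where
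\begin{equation*}
P_{i}=\mathbf{e}^{i}\cdot \nabla +(1-\mathbf{e}^{i}\cdot \nabla \varphi )\sum_{|\alpha |\leq s}\frac{b_{\alpha }(j\varphi )}{\Delta (j\varphi )}\,\partial ^{\alpha }.
\end{equation*}
Thus (2.9) is the required identity for
\begin{equation*}
f=g_{1}+P_{1}^{\ast }g_{2}+\cdots +P_{1}^{\ast }\cdots P_{k-1}^{\ast }g_{k}.
\end{equation*}
By (2.5) and $\lambda $-regularity, the $n$-th derivatives of the coefficients of $P_{i}$ are bounded on $B$ by $C_{n}\lambda ^{n}$. Each $P_{i}$ has order at most $s$, and the estimate follows.
\end{proof}

\bigskip

We can now turn the approximate solution $\varphi _{0}+\varepsilon f_{0}$ into an exact one.

\bigskip

\textbf{Proposition 2.5.} \textit{Let $\varphi _{0}$ be smooth in a neighborhood $U$ of $\mathbf{x}^{0}$ and let $\Delta (j\varphi _{0}(\mathbf{x}^{0}))\neq 0$. Then for every positive integer $N$ and every $\eta >0$ there is a function $\psi \in C_{c}^{\infty }(U)$ such that $\psi \not\equiv 0$, $\Vert \psi \Vert _{N}\leq \eta $ and}
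\begin{equation*}
\int \!\!\int_{\varphi _{0}}^{\varphi _{0}+\psi }h\,dz\,d\mathbf{x}=0\quad \text{\textit{for all }}h\in \mathcal{R}.\tag{2.10}
\end{equation*}

\begin{proof}
We use the above normalizations and assume, as we may, that $N\geq s$ and $\eta \leq \delta $. Put $A=4r+2N+8$ and $M=10A$. For a large number $\lambda _{1}$ define
\begin{equation*}
\varepsilon =\lambda _{1}^{-2A/3},\quad \lambda _{\nu +1}=\lambda _{\nu }^{3/2},\quad \Lambda _{\nu }=\lambda _{\nu }^{5/4}=\lambda _{\nu +1}^{5/6},\quad t_{1}=\frac{\rho }{2},\quad t_{\nu +1}=t_{\nu }+\lambda _{\nu }^{-1/3}.
\end{equation*}
We take $\lambda _{1}$ so large that
\begin{equation*}
\sup_{\nu }t_{\nu }\leq \frac{3\rho }{4},\qquad \sum_{\nu }\lambda _{\nu }^{-1}\leq 1,\qquad \varepsilon \Vert f_{0}\Vert _{N}+\kappa _{N}\sum_{\nu }\lambda _{\nu }^{-1}\leq \eta .\tag{2.11}
\end{equation*}
Finitely many further lower bounds on $\lambda _{1}$, all independent of $\nu $, will be imposed below.

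We construct smooth functions $\varphi _{\nu }$ on $\mathbb{R}^{d-1}$ and $F_{\nu }$ on $\mathbb{R}^{d}$, $\nu =1,2,...$, with the following properties:

\medskip

(a) $\int \!\int_{\varphi _{0}}^{\varphi _{\nu }}h\,dz\,d\mathbf{x}+\int F_{\nu }h\,d\mathbf{p}=0$ for all $h\in \mathcal{R}$;

(b) $\varphi _{\nu }$ is $\lambda _{\nu }$-regular;

(c) $\varphi _{\nu }-\varphi _{0}$ is supported in $\{|\mathbf{x}|\leq t_{\nu }\}$, and $F_{\nu }$ is supported in $V(\varphi _{\nu },t_{\nu })$;

(d) $\Vert F_{\nu }\Vert _{0}\leq \lambda _{\nu }^{-A}$ and $\Vert F_{\nu }\Vert _{M}\leq \lambda _{\nu }^{5M/6}$.

\medskip

\textbf{The first step.} The function $\varphi _{1}=\varphi _{0}+\varepsilon f_{0}$ is $1$-regular by (2.11). Put $F_{1}=-Q_{\varphi _{0},\sqrt{\lambda _{1}}}(\varepsilon f_{0})$. Property (a) follows from (2.6) and Lemma 2.3. The same lemma shows that, for large $\lambda _{1}$, property (c) holds and
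\begin{equation*}
\Vert F_{1}\Vert _{M,\sqrt{\lambda _{1}}}\leq C_{M}\lambda _{1}^{1-4A/3}\leq \lambda _{1}^{-A}.
\end{equation*}
This gives (d).

\medskip

\textbf{The inductive step.} Assume that the construction has reached the index $\nu $. Write $\lambda =\lambda _{\nu }$, $\Lambda =\Lambda _{\nu }$ and $a_{\nu }=\Vert F_{\nu }\Vert _{0}$. The function $G=T_{\lambda }F_{\nu }$ is supported in $V(\varphi _{\nu },t_{\nu }+C\lambda ^{-1/2})$, and $t_{\nu }+C\lambda ^{-1/2}<\rho $ for large $\lambda _{1}$. Let $f_{\nu }$ be the function obtained from $\varphi _{\nu }$ and $G$ by Lemma 2.4, and put
\begin{equation*}
u_{\nu }=T_{\Lambda }f_{\nu },\qquad \varphi _{\nu +1}=\varphi _{\nu }+u_{\nu }.
\end{equation*}
By Lemma 2.4 and (2.7), for all $n$,
\begin{equation*}
\Vert f_{\nu }\Vert _{n,\lambda }+\Vert u_{\nu }\Vert _{n,\Lambda }\leq C_{n}\lambda ^{r}a_{\nu },\qquad \Vert f_{\nu }-u_{\nu }\Vert _{0}\leq C_{n}\lambda ^{r-n/4}a_{\nu }.\tag{2.12}
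\end{equation*}
In particular, $\Vert f_{\nu }\Vert _{0}\leq C\lambda ^{r-A}\leq \Lambda ^{-N}\lambda ^{-1}$ for large $\lambda _{1}$. So (2.7) yields
\begin{equation*}
\Vert u_{\nu }\Vert _{n}\leq \kappa _{n}\Lambda _{\nu }^{n-N}\lambda _{\nu }^{-1},\quad n=0,1,...
\end{equation*}
The same bound was obtained at all the earlier steps. Since $\varphi _{\nu +1}-\varphi _{0}=\varepsilon f_{0}+u_{1}+\cdots +u_{\nu }$ and $N\geq s$, it follows from (2.11) that
\begin{equation*}
\Vert \varphi _{\nu +1}-\varphi _{0}\Vert _{N}\leq \eta \tag{2.13}
\end{equation*}
and that $\varphi _{\nu +1}$ is $\Lambda $-regular. This proves (b) for $\nu +1$ and allows us to define
\begin{equation*}
F_{\nu +1}=(F_{\nu }-G)+E_{\varphi _{\nu },\Lambda }(f_{\nu }-u_{\nu })-Q_{\varphi _{\nu },\Lambda }(u_{\nu }).
\end{equation*}
By Lemmas 2.3 and 2.4, for $h\in \mathcal{R}$,
\begin{equation*}
\int (F_{\nu }-F_{\nu +1})h\,d\mathbf{p}=\int u_{\nu }h^{\varphi _{\nu }}\,d\mathbf{x}+\int Q_{\varphi _{\nu },\Lambda }(u_{\nu })h\,d\mathbf{p}=\int \!\!\int_{\varphi _{\nu }}^{\varphi _{\nu +1}}h\,dz\,d\mathbf{x},
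\end{equation*}
which proves (a). The functions $f_{\nu }$ and $u_{\nu }$ are supported in $\{|\mathbf{x}|\leq t_{\nu }+C\lambda ^{-1/2}\}$, and $\Vert u_{\nu }\Vert _{0}\leq C\lambda ^{-1}$. Hence $F_{\nu +1}$ is supported in $V(\varphi _{\nu +1},t_{\nu }+C\lambda ^{-1/2})$, with a larger $C$. This proves (c) for large $\lambda _{1}$.

Next, (2.7), (2.12) and Lemma 2.3 give, for all $n$,
\begin{equation*}
a_{\nu +1}\leq C_{n}\left( \lambda ^{-n}\Vert F_{\nu }\Vert _{n}+\lambda ^{r+2-n/4}a_{\nu }+\lambda ^{2r+5/2}a_{\nu }^{2}\right) ,\tag{2.14}
\end{equation*}
\begin{equation*}
\Vert F_{\nu +1}-F_{\nu }\Vert _{n}\leq C_{n}\Lambda ^{n}\left( \lambda ^{r+2}a_{\nu }+\lambda ^{2r+5/2}a_{\nu }^{2}\right) \leq C_{n}\Lambda ^{n}\lambda ^{-1}.\tag{2.15}
\end{equation*}
Take $n=M$. By (d), the three terms in the parentheses in (2.14) are at most
\begin{equation*}
\lambda ^{-5A/3},\qquad \lambda ^{r+2-7A/2},\qquad \lambda ^{2r+5/2-2A}.
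\end{equation*}
All three exponents are less than $-3A/2$. So $a_{\nu +1}\leq \lambda ^{-3A/2}=\lambda _{\nu +1}^{-A}$ for large $\lambda _{1}$. Likewise (2.15) gives
\begin{equation*}
\Vert F_{\nu +1}\Vert _{M}\leq \lambda ^{5M/6}+C_{M}\Lambda ^{M}\lambda ^{-1}\leq \Lambda ^{M}=\lambda _{\nu +1}^{5M/6}.
\end{equation*}
Thus (d) holds and the induction is complete.

\medskip

\textbf{Passage to the limit.} By (2.12) and (d), $\sum_{\nu }\Vert u_{\nu }\Vert _{0}\leq C\lambda _{1}^{r-A}$. Since $r-A<-2A/3$, we can fix $\lambda _{1}$ so large that also
\begin{equation*}
\sum_{\nu }\Vert u_{\nu }\Vert _{0}<\varepsilon \Vert f_{0}\Vert _{0}.
\end{equation*}
Then the function $\psi =\varepsilon f_{0}+\sum_{\nu }u_{\nu }$ is not identically zero. It is supported in $\{|\mathbf{x}|\leq 3\rho /4\}$, where the cutoff did not change $\varphi _{0}$. The functions $F_{\nu }$ tend uniformly to zero and are supported in a fixed bounded set. Therefore (a) implies (2.10).

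It remains to prove that $\psi $ is smooth. Summing (2.15), we find that $\Vert F_{\nu }\Vert _{n}=O(\lambda _{\nu }^{5n/6})$ as $\nu \rightarrow \infty $, for each $n$. Suppose that $a_{\nu }=O(\lambda _{\nu }^{-A^{\prime }})$ for some $A^{\prime }\geq A$. Then (2.14), with $n$ sufficiently large, gives
\begin{equation*}
a_{\nu +1}=O\big(\lambda _{\nu }^{2r+5/2-2A^{\prime }}\big)=O\big(\lambda _{\nu +1}^{-A^{\prime }-1}\big),
\end{equation*}
because $A^{\prime }\geq 4r+8$. Hence $a_{\nu }$ decreases faster than any power of $\lambda _{\nu }$. By (2.12), the series $\sum_{\nu }\Vert u_{\nu }\Vert _{n}$ converges for every $n$. Thus $\psi $ is smooth, and $\Vert \psi \Vert _{N}\leq \eta $ by (2.13).
\end{proof}

\bigskip

We return to convex bodies. The following theorem gives a necessary condition for verification.

\bigskip

\textbf{Theorem 2.6.} \textit{Let the boundary of a convex body $K\subset \mathbb{R}^{d}$, $d\geq 3$, contain the graph of a smooth function $\varphi $ with positive definite Hessian on an open set $U\subset \mathbb{R}^{d-1}$. Let $S_{1},...,S_{k}$ be proper subspaces of dimensions at least $2$, and let $\Delta $ be the polynomial of Lemma 2.2. If $\Delta (j\varphi )\not\equiv 0$ in $U$, then a continuum of different convex bodies have the same X-rays as $K$ parallel to $S_{1},...,S_{k}$. They arise from replacing $\varphi $ by functions $\varphi +\psi $ with positive definite Hessian, where $\psi \in C_{c}^{\infty }(U)$.}

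\textit{In particular, if $\varphi $ satisfies no algebraic differential equation in $U$, then no finite family of X-rays of dimensions at least $2$ verifies $K$.}

\begin{proof}
Write
\begin{equation*}
K=\{(\mathbf{x},z):~\mathbf{x}\in K^{\prime },~\varphi _{K}(\mathbf{x})\leq z\leq \overline{\varphi }_{K}(\mathbf{x})\},\tag{2.16}
\end{equation*}
where $K^{\prime }$ is the projection of $K$ to $\mathbb{R}^{d-1}$, the function $\varphi _{K}$ is convex and $\overline{\varphi }_{K}$ is concave. Then $\varphi =\varphi _{K}<\overline{\varphi }_{K}$ in $U$. Choose a closed ball $B^{\prime }\subset U$ on which $\Delta (j\varphi )\neq 0$, and pairwise disjoint open balls $U_{1},U_{2},...$ in $B^{\prime }$. Let $\eta >0$. By Proposition 2.5 there are nonzero functions $\psi _{n}\in C_{c}^{\infty }(U_{n})$ that satisfy (2.10) with $\varphi _{0}=\varphi $ and obey $\Vert \psi _{n}\Vert _{n+2}\leq 2^{-n}\eta $.

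For any set $I$ of positive integers, the function $\psi _{I}=\sum_{n\in I}\psi _{n}$ is smooth, is supported in $B^{\prime }$, and satisfies $\Vert \psi _{I}\Vert _{2}\leq \eta $. If $\eta $ is small, then in $U$ the function $\varphi +\psi _{I}$ has positive definite Hessian and is less than $\overline{\varphi }_{K}$. Convexity of a function is a local property, so $\varphi _{K}+\psi _{I}$ is convex. Putting it in place of $\varphi _{K}$ in (2.16), we get a convex body $K_{I}$. Different sets $I$ give different bodies. Since the $\psi _{n}$ have disjoint supports,
\begin{equation*}
\int_{K}h-\int_{K_{I}}h=\sum_{n\in I}\int \!\!\int_{\varphi }^{\varphi +\psi _{n}}h\,dz\,d\mathbf{x}=0\quad \text{for all }h\in \mathcal{R}.
\end{equation*}
By Lemma 2.1, each $K_{I}$ has the same X-rays as $K$.
\end{proof}

\bigskip

Let $\mathcal{K}_{+}^{\infty }$ be the set of convex bodies in $\mathbb{R}^{d}$ with smooth boundary and positive Gauss curvature, with the topology of $C^{\infty }$ convergence of support functions. These support functions form an open subset of the Fr\'{e}chet space of smooth functions on the unit sphere, so $\mathcal{K}_{+}^{\infty }$ is a Baire space. Note that in the next theorem the body is chosen before the subspaces.

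\bigskip

\textbf{Theorem 2.7.} \textit{Let $d\geq 3$. There is a dense $G_{\delta }$ set $\mathcal{G}\subset \mathcal{K}_{+}^{\infty }$ with the following property. For every $K\in \mathcal{G}$ and every finite family of proper subspaces of dimensions at least $2$, a continuum of different bodies in $\mathcal{K}_{+}^{\infty }$ have the same X-rays as $K$ parallel to these subspaces.}

\begin{proof}
For $K\in \mathcal{K}_{+}^{\infty }$ the function $\varphi _{K}$ in (2.16) is smooth and has positive definite Hessian in the interior $U_{K}$ of $K^{\prime }$. It is the Legendre transform of $\mathbf{y}\mapsto H_{K}(\mathbf{y},-1)$, where $H_{K}$ is the support function. By the inverse function theorem, the derivatives of $\varphi _{K}$ at a fixed point of $U_{K}$ depend continuously on $K$. Conversely, a $C^{\infty }$-small change of $\varphi _{K}$ on a fixed compact subset of $U_{K}$ is a small change of $K$ in $\mathcal{K}_{+}^{\infty }$.

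For positive integers $s$ and $n$, let $\Delta _{1},...,\Delta _{l}$ be a basis of the polynomials of degree at most $n$ on $J_{s}$. Let $\mathcal{G}_{s,n}$ be the set of $K\in \mathcal{K}_{+}^{\infty }$ such that
\begin{equation*}
\det \left[ \Delta _{i}\big(j_{s}\varphi _{K}(\mathbf{x}^{\nu })\big)\right] _{i,\nu =1}^{l}\neq 0\quad \text{for some }\mathbf{x}^{1},...,\mathbf{x}^{l}\in U_{K}.\tag{2.17}
\end{equation*}
This set is open. To see that it is dense, take any $K$ and any distinct points $\mathbf{x}^{1},...,\mathbf{x}^{l}\in U_{K}$. Since the $\Delta _{i}$ are linearly independent, $\det [\Delta _{i}(q_{\nu })]$ is a nonzero polynomial in $(q_{1},...,q_{l})\in J_{s}^{l}$. By adding to $\varphi _{K}$ small polynomials multiplied by fixed cutoff functions, we can vary the $l$ Taylor polynomials $j_{s}\varphi _{K}(\mathbf{x}^{\nu })$ independently. Hence an arbitrarily small change of $K$ achieves (2.17).

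By Baire's theorem, $\mathcal{G}=\bigcap_{s,n}\mathcal{G}_{s,n}$ is a dense $G_{\delta }$ set. If $K\in \mathcal{G}$, then by (2.17) the function $\varphi _{K}$ satisfies no algebraic differential equation in $U_{K}$. So Theorem 2.6 applies to every finite family of subspaces as in the statement, and the bodies it produces lie in $\mathcal{K}_{+}^{\infty }$.
\end{proof}

\bigskip

\textbf{Corollary 2.8.} \textit{Let $1\leq m\leq d-1$. Every convex body in $\mathbb{R}^{d}$ can be verified by finitely many $m$-dimensional X-rays if and only if $m=1$. The same is true if the subspaces must be chosen successively or fixed in advance.}

\begin{proof}
\textbf{Sufficiency.} By the theorem of Gardner and McMullen \cite{GM}, there are four directions in a plane $\Pi $ such that any two convex bodies in $\Pi $ with the same X-rays in these directions coincide. Suppose convex bodies $K,L\subset \mathbb{R}^{d}$ have the same X-rays in these directions. Then their sections coincide in every translate of $\Pi $ that meets the interior of $K$ or of $L$. Hence $K=L$.

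\medskip

\textbf{Necessity.} If $m\geq 2$, then $d\geq 3$, and no body in $\mathcal{G}$ can be verified. A procedure of either of the other two kinds that identified such a body from finitely many X-rays would, in particular, verify it.
\end{proof}

\bigskip

\textbf{Examples.}

(1) Ostrowski \cite{O} proved that the function $\zeta (x_{1},x_{2})=\sum_{n\geq 1}x_{1}^{n}n^{-x_{2}}$ satisfies no nontrivial partial differential equation that is polynomial in $x_{1}$, $x_{2}$, $\zeta $ and the derivatives of $\zeta $. The same is then true of $\varphi =\zeta +c(x_{1}^{2}+x_{2}^{2})$, whose Hessian is positive definite for $|\mathbf{x}|\leq 1/2$ if $c$ is large. Let $c^{\prime }$ be the maximum of $\varphi $ on this disc. By Theorem 2.6, the convex body
\begin{equation*}
\{(\mathbf{x},z)\in \mathbb{R}^{3}:~|\mathbf{x}|\leq 1/2,~\varphi (\mathbf{x})\leq z\leq c^{\prime }\}
\end{equation*}
cannot be verified by the areas of its sections parallel to finitely many planes.

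(2) Some smooth bodies must be excluded in Theorem 2.7. Let a convex body have the form $K=\{h\leq 0\}$, where $h$ is a polynomial. Every polynomial is a linear combination of powers of linear forms, so $h\in \mathcal{R}$ for suitable hyperplanes $S_{1},...,S_{k}$. If $L$ has the same X-rays, then $0\leq \int_{L\setminus K}h=\int_{K\setminus L}h\leq 0$. Both sets must then have measure zero, and $L=K$. This is the additivity argument of \cite{FLRS}.

(3) Let $K\in \mathcal{G}$ and let $W$ be any finite union of lines through the origin, as in \cite{IS}. Apply Theorem 2.7 to the hyperplanes orthogonal to these lines. We obtain a body $L\neq K$ in $\mathcal{K}_{+}^{\infty }$ such that every network $\sum_{i}c_{i}\sigma (\mathbf{w}^{i}\cdot \mathbf{p}-\theta _{i})$ with weights $\mathbf{w}^{i}\in W$ has the same mean value over $K$ and over $L$, whatever the continuous activation function $\sigma $ and the number of neurons.

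\bigskip

\textbf{Remark.} The assumption $\dim S_{i}\geq 2$ enters only through the inequality (2.3). Convexity is not used in Proposition 2.5, which therefore applies to smooth nonconvex domains as well. We have shown that the equation $\Delta (j\varphi )=0$ is necessary for uniqueness, and we do not claim that it is sufficient. Theorem 2.7 concerns the $C^{\infty }$ topology and makes no assertion about bodies that are typical in the Hausdorff metric.

\begin{thebibliography}{99}

\bibitem{FLRS} P. C. Fishburn, J. C. Lagarias, J. A. Reeds and L. A. Shepp, Sets uniquely determined by projections on axes I. Continuous case, \textit{SIAM J. Appl. Math.} \textbf{50} (1990), 288--306.

\bibitem{G} R. J. Gardner, \textit{Geometric Tomography}, 2nd ed., Cambridge University Press, New York, 2006.

\bibitem{GG} R. J. Gardner and P. Gritzmann, Successive determination and verification of polytopes by their X-rays, \textit{J. London Math. Soc. (2)} \textbf{50} (1994), 375--391.

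\bibitem{GM} R. J. Gardner and P. McMullen, On Hammer's X-ray problem, \textit{J. London Math. Soc. (2)} \textbf{21} (1980), 171--175.

\bibitem{Gi} O. Giering, Bestimmung von Eibereichen und Eik\"{o}rpern durch Steiner-Symmetrisierungen, \textit{Sitzungsber. Bayer. Akad. Wiss. Math.-Natur. Kl.} (1962), 225--253.

\bibitem{Gr} M. Gromov, \textit{Partial Differential Relations}, Springer, Berlin, 1986.

\bibitem{Ham} P. C. Hammer, Problem 2, in: \textit{Convexity}, Proc. Sympos. Pure Math. VII, Amer. Math. Soc., Providence, RI, 1963, 498--499.

\bibitem{Hi} D. Hilbert, Mathematical problems, \textit{Bull. Amer. Math. Soc.} \textbf{8} (1902), 437--479.

\bibitem{IS} V. E. Ismailov and E. Savas, Measure theoretic results for approximation by neural networks with limited weights, \textit{Numer. Funct. Anal. Optim.} \textbf{38} (2017), 819--830.

\bibitem{Mo} J. Moser, A new technique for the construction of solutions of nonlinear differential equations, \textit{Proc. Nat. Acad. Sci. U.S.A.} \textbf{47} (1961), 1824--1831.

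\bibitem{N} J. Nash, The imbedding problem for Riemannian manifolds, \textit{Ann. of Math. (2)} \textbf{63} (1956), 20--63.

\bibitem{O} A. Ostrowski, \"{U}ber Dirichletsche Reihen und algebraische Differentialgleichungen, \textit{Math. Z.} \textbf{8} (1920), 241--298.

\bibitem{VZ} A. Vol\v{c}i\v{c} and T. Zamfirescu, Ghosts are scarce, \textit{J. London Math. Soc. (2)} \textbf{40} (1989), 171--178.

\end{thebibliography}

\end{document}
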